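# EXACT FINITE-HORIZON RECOVERY FOR NONLINEAR HYPOELLIPTIC DIFFUSION BRIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When noise is rank deficient, the Brownian-space control of a diffusion bridge shows only part of its state-space covector. Finite-Horizon Bridge Control (FBC) recovers the rest from controls over a future window. Its recovery is proved exact for controllable affine diffusions, while its nonlinear guarantees are asymptotic. We prove exact recovery for every smooth nonexplosive diffusion that satisfies Hörmander's condition at the anchor point, with state-dependent noise, any bracket depth and no growth assumption. For coefficients with bounded derivatives, we show that the least energy of an exact recovery kernel is a Fisher information and compute its short-window limit. This energy is polynomial in the inverse window length if and only if Hörmander's condition holds. We also construct an estimator from two rollouts that is exactly unbiased and whose error vanishes to any prescribed order in the window length. The latter improves even the affine result, whose estimator can have diverging variance.

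## 1 INTRODUCTION

A diffusion conditioned on terminal information is governed by a Doob function $h$. Its covector is $u^\star=\nabla\log h$, and a simulator executes the control $v^\star=G^\top u^\star$, where $G$ is the diffusion matrix. Control-consistency methods build training targets from future covectors (Howard et al., 2026). They therefore need to pass from $v^\star$ back to $u^\star$, which cannot be done pointwise when $GG^\top$ is singular.

FBC (Anonymous, 2027) uses the controls on a window $[s,t]$ of length $\tau$. For an affine diffusion, let $Z_r$ be the noise directions pulled back to time $s$, and suppose that $\mathcal W=\int_s^tZ_rZ_r^\top dr$ is invertible. Theorem 4.3 of that paper states that

$$u^\star(s,x)=\mathbb E_{\mathbb Q^\star}\int_s^t\mathcal W^{-1}Z_r\,v^\star(r,X_r)\,dr. \tag{1}$$

The proof uses that $Z_r$ is deterministic. For nonlinear dynamics, that paper bounds only the executable projection of a population estimator. The bound assumes two rate conditions, which are verified for underdamped Langevin dynamics and give an error $O(\tau^{1/2})$.

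We show that exact recovery does not depend on affine structure. Our contributions are:

- **Exact nonlinear recovery.** An identity of the form (1) holds under Hörmander's condition at the single point $(s,x)$, with one kernel for all bridges (Theorem 4.1). For analytic coefficients, the executable control is recovered without any bracket condition (Corollary 4.3).
- **Unbiased estimation to any order.** One rollout determines the full covector to any prescribed order in $\tau$, and a second removes the bias exactly. The error bounds allow the rollouts to use an inexact controller (Theorem 4.4).
- **Optimality and necessity.** We identify the minimum-energy kernel, find the exact asymptotics of its energy in every direction, and prove a converse (Theorems 5.1 and 5.2).

## 2 RELATED WORK

**Learning degenerate bridges.** The closest work is Anonymous (2027), from which we take the recovery problem. The self-consistency identity of Howard et al. (2026) and the Malliavin targets of Pidstrigach et al. (2025) are formulated for elliptic diffusions. Aydın & Başar (2026) allow degenerate noise and characterize the executable control as a limit of conditional noise increments. Our target is the full covector, and our data are the controls.

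**Derivative formulas and Fisher information.** We use the integration by parts of Bismut (1981). Local versions are due to Arnaudon & Thalmaier (2010), and gradient bounds graded by bracket weight to Kusuoka & Stroock (1987). For globally regular coefficients, the bare existence of a square-integrable recovery kernel follows quickly from these formulas and martingale representation, as the proof of Theorem 5.1 shows. The score is known to be the weight of least variance (Fournié et al., 2001). Baudoin & Bonnefont (2016) express the optimal reverse Poincaré constant on Carnot groups through a Fisher matrix. Theorem 5.1 carries these ideas over to recovery. The additional work lies in the localized kernels at the sharp scale, the limit theorem, and the estimators.

**Small-time geometry.** Graded coordinates and nilpotent approximation are classical (Bianchini & Stefani, 1990; Bellaïche, 1996). They have been applied to heat kernel asymptotics by Paoli (2015) and Colin de Verdière et al. (2020). Our first estimator is a local polynomial regression (Fan & Gijbels, 1996) whose design is a single hypoelliptic path.

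## 3 PRELIMINARIES

Let $b$ and $G$ be smooth on $\mathbb R\times\mathbb R^n$. Fix an anchor $o=(s,x)$ and put $t=s+\tau$, with $\tau\le1$. Under $\mathbb P$,

$$dX_r=b(r,X_r)\,dr+G(r,X_r)\,dW_r,\qquad X_s=x,$$

where $W$ is $m$-dimensional with filtration $(\mathcal F_r)$. We assume that $X$ does not explode. The symbol $\nabla$ always denotes the spatial gradient.

Let $V_1,\dots,V_m$ be the columns of $G$, and let $V_0$ be $\partial_r$ plus the Stratonovich drift. The space-time generator is $\mathcal L=V_0+\frac12\sum_{i\ge1}V_i^2$. Give $V_0$ weight 2 and the other fields weight 1. Weights add under products and brackets.

Let $E_\ell\subset\mathbb R^n$ be the span at $o$ of the fields and iterated brackets of weight at most $\ell$, excluding $V_0$ itself. Put $E_0=\{0\}$ and $E_\infty=\bigcup_\ell E_\ell$. Hörmander's condition at the anchor is

$$E_\infty=\mathbb R^n. \tag{H}$$

Under (H), let $\Pi_\ell$ be the orthogonal projector onto $E_\ell\cap E_{\ell-1}^\perp$, and set $D_\tau=\sum_\ell\tau^{\ell/2}\Pi_\ell$.

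Fix a closed ball $O$ centered at $x$. A *bridge* on $[s,t]$ is given by a Borel function $h\ge0$, normalized by $h(o)=1$, such that:

- $h(r,X_r)$ is a $\mathbb P$-martingale;
- $h$ is smooth and satisfies $\mathcal Lh=0$ on $[s,t]\times O$.

Its law $\mathbb Q^\star$ has density $h(r,X_r)$ on $\mathcal F_r$. We put $u^\star=\nabla\log h$ and $v^\star=G^\top u^\star$, both taken to be zero where $h=0$. This covers terminal weights and hard endpoint conditioning at any $T>t$, whenever the Doob function is smooth on $[s,t]\times O$.

## 4 EXACT FINITE-HORIZON RECOVERY

### 4.1 Recovery under the Bracket Condition

A direct extension of (1) would seek an adapted kernel with $\int K_rZ_r^\top dr=I$ on every path. This is impossible in general, already for the Heisenberg diffusion (Picard's Example 6.2 in Arnaudon & Thalmaier, 2010). Exact recovery holds nevertheless.

**Theorem 4.1 (Nonlinear finite-horizon recovery).** *Assume (H). For all sufficiently small $\tau$ there is a Borel function $K_\tau:[s,t]\times\mathbb R^n\to\mathbb R^{n\times m}$, with $K_\tau(r,y)=0$ for $|y-x|>C\sqrt\tau$, such that every bridge satisfies*

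$$u^\star(s,x)=\mathbb E_{\mathbb Q^\star}\int_s^tK_\tau(r,X_r)\,v^\star(r,X_r)\,dr. \tag{2}$$

*For every integer $q\ge1$,*

$$\mathbb E_{\mathbb Q^\star}\Big(\int_s^t|D_\tau K_\tau(r,X_r)|^2dr\Big)^q\le C_q\sup_{[s,t]\times O}h. \tag{3}$$

*The kernel is independent of $h$. The constants are independent of $h$ and $\tau$.*

Extending the kernel by zero gives (2) on windows of any length. The bound (3) cannot be strengthened to boundedness of the kernel (Section 6.3).

The theorem follows from an identity for arbitrary smooth functions, which also supplies our control variate.

**Proposition 4.2 (Local representation).** *Assume (H). For small $\tau$ there are adapted matrix processes $\mathsf K$ and $\mathsf H$, both vanishing once $X$ has left the ball of radius $C\sqrt\tau$ about $x$, such that every smooth $g$ on $[s,t]\times O$ satisfies*

$$\nabla g(o)=\mathbb E_{\mathbb P}\int_s^t\big[\mathsf K_rG^\top\nabla g+\mathsf H_r\nabla\mathcal Lg\big](r,X_r)\,dr. \tag{4}$$

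*Every $\mathbb P$-moment of $\int_s^t|D_\tau\mathsf K_r|^2dr$ is bounded uniformly in $\tau$.*

### 4.2 Executable Recovery without the Bracket Condition

**Corollary 4.3 (Singular nonlinear recovery).** *In place of (H), assume that the coefficients are real analytic near $o$, or that $\dim E_\infty$ is constant for anchors near $o$. For $\xi\in E_\ell$ and small $\tau$ there is a Borel function $k_\tau$, supported in $[s,t]\times O$, such that every bridge satisfies*

$$\xi\cdot u^\star(s,x)=\mathbb E_{\mathbb Q^\star}\int_s^t(k_\tau\cdot v^\star)(r,X_r)\,dr,\qquad \mathbb E_{\mathbb P}\int_s^t|k_\tau(r,X_r)|^2dr\le C\tau^{-\ell}|\xi|^2.$$

The columns of $G(o)$ lie in $E_1$. Thus $v^\star$ satisfies an exact consistency equation entirely in Brownian space, with kernel energy $O(\tau^{-1})$. Since $\dim E_\infty$ is lower semicontinuous, the corollary applies to every smooth system on an open dense set of anchors.

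### 4.3 Trajectory-Level Recovery

An unbiased target may still be noisy. We next make it accurate on individual rollouts.

Fix a bridge. Shrink $O$ and the maximal window so that $h>0$ on the corresponding cylinder. Let $\zeta$ be the minimum of $t$ and the hitting time of $\partial O$. Let $v$ be a Borel controller with

$$|v-v^\star|\le\delta\le1\quad\text{on }[s,t]\times O.$$

Write $v_r=v(r,X_r)$ and define

$$\mathcal E_r=\exp\Big(\int_s^{r\wedge\zeta}v_a\cdot dW_a-\frac12\int_s^{r\wedge\zeta}|v_a|^2da\Big).$$

The law $\mathbb Q^v=\mathcal E_t\mathbb P$ describes a rollout controlled by $v$ until $\zeta$. The simulator knows $\mathcal E$, because $dW$ is the injected noise plus $v_r\,dr$.

Fix $d\ge1$. On one rollout, let $\widehat g$ minimize

$$\int_s^\zeta|\mathcal E_r-g(r,X_r)|^2dr$$

over space-time polynomials $g$ of degree at most $d$. Set $\widehat u_1=\nabla\widehat g(o)$. This estimator uses no Jacobians, brackets or drift splitting. On a second, independent rollout, set

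$$\widehat u_2=\int_s^t\mathsf K_rv_r\,dr+\Big\{\nabla\widehat g(o)-\int_s^t\mathcal E_r^{-1}\big[\mathsf K_rG^\top\nabla\widehat g+\mathsf H_r\nabla\mathcal L\widehat g\big](r,X_r)\,dr\Big\}. \tag{5}$$

**Theorem 4.4 (Unbiased recovery to any order).** *Assume (H). For small $\tau$, the polynomial $\widehat g$ is almost surely unique. For $i=1,2$ and every $q<\infty$,*

$$\big\|D_\tau(\widehat u_i-u^\star(s,x))\big\|_{L^q}\le C\big(\tau^{(d+1)/2}+\delta\,\tau^{1/2}\big). \tag{6}$$

*The norm is taken under the law of the rollouts, and $C$ is independent of $\tau$, $\delta$ and $v$. If $v=v^\star$, then $\mathbb E\,\widehat u_2=u^\star(s,x)$ exactly.*

In a direction of $E_\ell$, the error is therefore $O(\tau^{(d+1-\ell)/2}+\delta\tau^{(1-\ell)/2})$. For the executable control it is $O(\tau^{d/2}+\delta)$, whatever the bracket depth.

## 5 FINITE-TIME GEOMETRY AND OPTIMALITY

We now ask how small an exact kernel can be. Throughout this section, all spatial derivatives of $b$ and $G$ of positive order are assumed bounded on $[s,s+1]\times\mathbb R^n$. Condition (H) is assumed only where stated.

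### 5.1 Minimum-Energy Recovery

Let $P_{r,t}$ be the reference transition operator. The *energy* of an adapted $\mathbb R^m$-valued process $k$ is $\mathbb E_{\mathbb P}\int_s^t|k_r|^2dr$. A kernel of finite energy is *exact for $\xi$* if

$$\xi\cdot u^\star(s,x)=\mathbb E_{\mathbb Q^\star}\int_s^tk_r\cdot v^\star(r,X_r)\,dr$$

for all bridges $h(r,\cdot)\propto P_{r,t}F$ with $0<F\in\mathbb R+C_c^\infty$. Requiring only these bridges makes the lower bounds below stronger.

The Fisher information of $X_t$ about its starting point is

$$\mathcal I_\tau(\xi)=\sup\big\{(\xi\cdot\nabla P_{s,t}f(x))^2:\ f\in C_c^\infty,\ \operatorname{Var}_{\mathbb P}f(X_t)\le1\big\}.$$

When it is finite, the Riesz theorem gives a unique centered score $\varrho_\xi(X_t)\in L^2$ with

$$\xi\cdot\nabla P_{s,t}f(x)=\mathbb E_{\mathbb P}[f(X_t)\varrho_\xi(X_t)],\qquad \mathbb E_{\mathbb P}\varrho_\xi(X_t)^2=\mathcal I_\tau(\xi).$$

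**Theorem 5.1 (Optimal kernel).** *An exact kernel for $\xi$ exists if and only if $\mathcal I_\tau(\xi)<\infty$. In that case, a kernel $k$ of finite energy is exact if and only if*

$$\mathbb E_{\mathbb P}\Big[\int_s^tk_r\cdot dW_r\,\Big|\,X_t\Big]=\varrho_\xi(X_t). \tag{7}$$

*The least energy is $\mathcal I_\tau(\xi)$. The minimizer is unique and is a function of $(r,X_r)$.*

For a controllable affine diffusion, the Gaussian score is $\xi^\top\mathcal W^{-1}\int Z_r\,dW_r$. Hence (1) is the minimum-energy formula, and $\mathcal I_\tau(\xi)=\xi^\top\mathcal W^{-1}\xi$. Fisher information is thus the nonlinear counterpart of the inverse Gramian.

### 5.2 Layer Scaling and Necessity

Under (H), rescaling about $o$ produces a polynomial diffusion, the nilpotent model of Appendix A.2. Let $\widehat{\mathcal I}$ be its Fisher information at time 1.

**Theorem 5.2 (Sharp information scales).**

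1. *If $\xi\notin E_{\ell-1}$, then $\liminf_{\tau\downarrow0}\tau^\ell\mathcal I_\tau(\xi)>0$.*
2. *Under (H), the quadratic form $\widehat{\mathcal I}$ is finite and positive definite, and $\mathcal I_\tau(D_\tau\eta)\to\widehat{\mathcal I}(\eta)$ for every $\eta$. In particular,*
$$\lim_{\tau\downarrow0}\tau^\ell\,\mathcal I_\tau(\xi)=\widehat{\mathcal I}(\Pi_\ell\xi)\in(0,\infty)\qquad\text{for }\xi\in E_\ell\setminus E_{\ell-1}.$$
3. *Condition (H) holds if and only if, for some $N$, every direction has exact kernels of energy $O(\tau^{-N})$ as $\tau\downarrow0$.*

The scaling in (3) is therefore optimal in every direction.

## 6 EXAMPLES

The following examples are computed analytically, with $s=0$.

### 6.1 Underdamped Langevin Dynamics

Consider $dX^1=X^2dr$ and $dX^2=-(U'(X^1)+\gamma X^2)\,dr+dW$. Position has weight 3 and momentum has weight 1. Theorems 4.1 and 4.4 apply to every smooth potential without explosion, including the quartic double well.

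For the rest of this example, let $U$ have bounded derivatives of order at least two. The nilpotent model is integrated Brownian motion, so

$$\widehat{\mathcal I}(\eta)=12\eta_1^2+12\eta_1\eta_2+4\eta_2^2.$$

To compare with FBC, take $\gamma=0$, no ridge, and a positive terminal weight in $\mathbb R+C_c^\infty$ at a fixed time $T$. The kinetic FBC lift fits the line $u_2-ru_1$ to the controls. Self-consistency gives

$$\mathbb E_{\mathbb Q^\star}v^\star(r,X_r)=u_2^\star(o)-ru_1^\star(o)-\tfrac12r^2U''(x_1)v^\star(o)+o(r^2).$$

The least-squares line for $r^2$ on $[0,\tau]$ has intercept $-\tau^2/6$. The executable bias of the lift is therefore $\frac{\tau^2}{12}U''(x_1)v^\star(o)+o(\tau^2)$. This is smaller than the known bound $O(\tau^{1/2})$, but is generally nonzero.

The position estimate of the lift is $\int_0^\tau\tau^{-3}(6\tau-12r)\,v^\star(r,X_r)\,dr$. With $c=\partial_2v^\star(o)$, we have $v^\star(r,X_r)=v^\star(o)+cW^\star_r+O_{L^2}(r)$, where $W^\star$ is the bridge noise. If $c\ne0$, the variance is therefore asymptotic to $6c^2/(5\tau)$. It diverges even when $U=0$. In contrast, the position component of (5) is unbiased and has variance $O(\tau^{d-2})$.

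### 6.2 Linearization Can Give the Wrong Scale

At the origin, consider

$$dX^1=dW,\qquad dX^2=X^1dr,\qquad dX^3=(X^2+1-\cos X^1)\,dr.$$

The linearization is controllable, with Gramian scales $\tau,\tau^3,\tau^5$. However, $[V_1,[V_1,V_0]](o)=\partial_3$ has weight 4. The true least energies have orders $\tau^{-1},\tau^{-3},\tau^{-4}$.

### 6.3 Bounded Kernels Need Not Exist

The system $dX^1=dW$, $dX^2=(X^1)^2dr$ satisfies (H) at the origin. For $\mu>0$, the function

$$h(r,y)=\exp\big(\tfrac12(\mu r-\mu y_1^2-\mu^2y_2)\big)$$

solves $\mathcal Lh=0$ and is bounded along reference paths, so it defines a bridge. Here $u_2^\star=-\mu^2/2$ and $v^\star=-\mu y_1$.

Under $\mathbb Q^\star$, the coordinate $X^1$ is a centered Ornstein–Uhlenbeck process with variance at most $1/(2\mu)$. Hence $\mathbb E_{\mathbb Q^\star}|v^\star|\le\sqrt{\mu/2}$. A bounded kernel in (2) would give $\mu^2\le C\sqrt\mu$ for all $\mu$, which is false.

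## 7 CONCLUSION

Exact finite-horizon recovery holds for nonlinear diffusions under Hörmander's condition at the anchor. Its least cost is a Fisher information, and two rollouts give an unbiased estimate of any prescribed order.

These results concern continuous-time recovery at a fixed anchor. The exact kernels involve conditional expectations and generally have no closed form. The explicit estimator $\widehat u_1$ uses $\binom{n+1+d}{d}$ regressors, and our constants depend on the dimension and degree. We have not analyzed time discretization or convergence of the outer training iteration.

## A CONSTRUCTION DETAILS

This appendix lists the standard facts we use, rescales the window to unit length, and proves the nondegeneracy estimate needed for both the kernels and the regression. Unmarked expectations are under $\mathbb P$.

### A.1 Notation and Standard Results

Write $\mathsf D$ for the Malliavin derivative, $\mathsf D^*$ for its adjoint, and $\mathbb D^{k,q}$ for the associated Sobolev spaces. Facts (M1)–(M4) are standard; see Nualart (2006, Chapters 1–2 and Appendix A.3).

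**(M1)** Consider an SDE on $[0,1]$ whose coefficients and all their derivatives are bounded. Its solution $Y$, Jacobian $J$ and inverse Jacobian are bounded in every $\mathbb D^{k,q}$, in terms of the coefficient bounds. They vary continuously in these spaces with a smooth parameter. Moreover, $\|Y_a-Y_{a'}\|_{1,q}\le C|a-a'|^{1/2}$, and $\mathsf D_aY_\theta=J_\theta J_a^{-1}G(a,Y_a)$ for $a\le\theta$.

**(M2)** The map $\mathsf D^*$ is bounded from $\mathbb D^{1,q}(L^2[0,1])$ to $L^q$ for $1<q<\infty$. It extends the Itô integral, and $\mathsf D^*(Fk)=F\,\mathsf D^*k-\langle\mathsf DF,k\rangle$.

**(M3)** Suppose that $Y_1$ and $\Xi$ lie in every $\mathbb D^{k,q}$ and that the inverse Malliavin matrix of $Y_1$ has all moments. Then the signed measure $\mathbb E[\Xi;Y_1\in\cdot\,]$ has a density whose $C^1$ norm is bounded in terms of these quantities.

**(M4)** By the Garsia–Rodemich–Rumsey inequality, there is a constant $c_*$ such that every continuous path with $Y_0=0$ satisfies, for $\theta\le1$,

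$$|Y_\theta|^8\le A_\theta:=c_*\int_0^\theta\!\!\int_0^\theta\frac{|Y_a-Y_{a'}|^8}{|a-a'|^4}\,da\,da'.$$

**(M5)** (Norris, 1986, Lemma 4.1.) Let $dy=\alpha\,d\theta+\beta\cdot dW$ and $d\alpha=\alpha'd\theta+\beta'\cdot dW$, with deterministic initial values. Suppose that $\alpha,\beta,\alpha',\beta'$ are bounded by $\Lambda$ up to a stopping time $\rho\le1$. Then, for every $N$ and $0<a\le1$,

$$\mathbb P\Big(\int_0^\rho y^2<a^{18},\ \int_0^\rho(\alpha^2+|\beta|^2)\ge a\Big)\le C_{N,\Lambda}\,a^N.$$

### A.2 Graded Coordinates and Rescaling

Assume (H). Choose an orthonormal basis $e_1,\dots,e_n$ with $e_j\in\operatorname{Range}\Pi_{w_j}$, and identify $\mathbb R^n$ with its coordinates in this basis. Let $y_0,\dots,y_n$ be the affine space-time coordinates centered at $o$ and dual to $V_0(o),e_1,\dots,e_n$. Then $y_0=r-s$. Put $w_0=2$ and $\langle\alpha\rangle=\sum_jw_j\alpha_j$.

A smooth function has *order at least $w$* if every product of the $V_i$ of weight less than $w$, including the empty product, annihilates it at $o$. The following construction is classical. We include its proof to show that it preserves time.

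**Lemma A.1 (Graded coordinates).** *There are coordinates*

$$z_j=y_j+\sum_{|\beta|\ge2,\ \langle\beta\rangle<w_j}c_{j\beta}\,y^\beta$$

*such that $z_j$ has order at least $w_j$. The Taylor series in $z$ of a function of order at least $w$ contains no monomial $z^\alpha$ with $\langle\alpha\rangle<w$.*

*Proof.* Choose a linear combination $B_j$ of fields and brackets of weight at most $w_j$, with $B_j(o)=\partial_{y_j}$. Put $B^\alpha=B_0^{\alpha_0}\cdots B_n^{\alpha_n}$.

We claim that $f$ has order at least $w$ as soon as $B^\alpha f(o)=0$ for all $\langle\alpha\rangle<w$. Consider a product of brackets of total weight less than $w$, and induct on its number of factors. Reordering the factors changes it by shorter products of the same weight. The leftmost factor enters only through its value at $o$, so it can be replaced by a combination of fields $B_j$ of no greater weight. Moving each factor to the left in turn proves the claim.

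For $|\alpha|\le|\beta|$ we have $B^\alpha y^\beta(o)=\alpha!\,\mathbf 1_{\alpha=\beta}$. The equations $B^\alpha z_j(o)=0$ with $|\alpha|\ge2$ and $\langle\alpha\rangle<w_j$ therefore form an invertible triangular system for the $c_{j\beta}$. The equations with $|\alpha|\le1$ and $\langle\alpha\rangle<w_j$ hold automatically. This gives $z_j$ the required order.

By the Leibniz rule, $z^\beta$ has order at least $\langle\beta\rangle$. Suppose that $f$ has order at least $w$ and contains a monomial $z^\alpha$ with $\langle\alpha\rangle<w$. Choose one with $|\alpha|$ minimal. The monomials of $f$ of lower total degree then have order at least $w$. Hence only $z^\alpha$ contributes to $B^\alpha f(o)$, which is therefore nonzero. This is a contradiction. ∎

The proof is unchanged if finitely many spatial fields with positive integer weights are added to the family.

The coordinate change is triangular, so it has a polynomial inverse. Also $z_0=r-s$. With $\epsilon=\sqrt\tau$, define

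$$\Phi_\epsilon=(z_0/\epsilon^2,\ z_1/\epsilon^{w_1},\dots,z_n/\epsilon^{w_n}),\qquad V_i^\epsilon=\epsilon^{\operatorname{wt}(V_i)}(\Phi_\epsilon)_*V_i.$$

Denote the new variables by $(\theta,z)\in\mathbb R\times\mathbb R^n$, and the new diffusion matrix and generator by $G^\epsilon$ and $\mathcal L^\epsilon$.

The map $\Phi_\epsilon^{-1}(\theta,z)$ is polynomial in $(\epsilon,\theta,z)$ and equals $o$ at $\epsilon=0$. It therefore sends $\mathcal C=[0,1]\times\{|z|\le1\}$ into $[s,t]\times\{|y-x|\le C\epsilon\}$. For $g^\epsilon=g\circ\Phi_\epsilon^{-1}$,

$$\nabla g^\epsilon(0)=D_\tau\nabla g(o),\qquad (G^\epsilon)^\top\nabla g^\epsilon=\epsilon\,(G^\top\nabla g)^\epsilon,\qquad \mathcal L^\epsilon g^\epsilon=\tau\,(\mathcal Lg)^\epsilon. \tag{8}$$

The function $V_iz_j$ has order at least $w_j-\operatorname{wt}(V_i)$. By Lemma A.1 and Taylor's formula in $\epsilon$, the fields $V_i^\epsilon$ extend jointly smoothly to $\epsilon=0$. The fields $V_i^0$ define the *nilpotent model*.

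Their $j$th components are polynomials in $\theta$ and in coordinates of weight less than $w_j$. The model is thus solved by successive integration. Its flow is polynomial in the starting point, with coefficients having all moments.

For a bracket $B\ne V_0$ of weight $\ell$,

$$B^\epsilon(0)=\epsilon^\ell D_\tau^{-1}B(o)\longrightarrow\Pi_\ell B(o).$$

These limits span $\mathbb R^n$, so the model satisfies (H) at the origin.

Let $\overline Y^\epsilon$ be the diffusion with fields $V_i^\epsilon$, started at zero. For $\epsilon>0$ it is the image of $X$ under $\Phi_\epsilon$, driven by $\epsilon^{-1}(W_{s+\tau\theta}-W_s)$. When comparing different values of $\epsilon$, we drive all these equations by one Brownian motion.

### A.3 Uniform Nondegeneracy

The next lemma is Norris's argument, stated for a general finite-dimensional family of functions.

**Lemma A.2 (Inverse moments).** *Let $dU=\mathcal A_0(U)\,d\theta+\sum_i\mathcal A_i(U)\circ dW^i$, with $U_0$ deterministic. Let $f_\eta$ be smooth vector-valued functions depending linearly on $\eta\in\mathbb R^p$. Assume that:*

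1. *on the unit ball about $U_0$, the $C^k$ norms of the $\mathcal A_i$ and of the $f_\eta$ with $|\eta|=1$ are bounded by given constants;*
2. *for each unit $\eta$, some product $\mathcal A_I$ of at most $L$ fields satisfies $|\mathcal A_If_\eta(U_0)|\ge c>0$;*
3. *$\rho\le1$ is a stopping time with $\mathbb P(\rho<a)\le c_Na^N$ for all $N$.*

*Then $\lambda=\inf_{|\eta|=1}\int_0^\rho|f_\eta(U_\theta)|^2d\theta$ has inverse moments of all orders, bounded in terms of these constants and the dimensions.*

*Proof.* By the Burkholder–Davis–Gundy (BDG) inequality, exit times from fixed small balls about $U_0$ satisfy condition 3. We may therefore decrease $\rho$ so that $U$ stays in the unit ball. Write $[g]=\int_0^\rho|g(U_\theta)|^2d\theta$. Call an event negligible if its probability is $O(a^N)$ for every $N$, uniformly in the data.

The drift of $g(U)$ is $(\mathcal A_0+\frac12\sum\mathcal A_i^2)g$, and its noise coefficients are $\mathcal A_ig$. Apply (M5) componentwise to $g$ and then to each $\mathcal A_ig$ with $i\ge1$. Outside a negligible event, $[g]<a$ implies $[\mathcal A_ig]\le Ca^{1/324}$ for every $i$, including $i=0$.

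Iterating gives an exponent $\kappa_0>0$, depending only on $L$, with the following property. For fixed $\eta$, outside a negligible event, $[f_\eta]<a$ implies $[\mathcal A_If_\eta]\le Ca^{\kappa_0}$.

On the other hand, $|\mathcal A_If_\eta|\ge c/2$ on a ball of fixed radius about $U_0$. The last inequality forces either $\rho$ or the exit time from that ball to be $O(a^{\kappa_0})$. Both events are negligible. Hence so is $\{[f_\eta]<a\}$.

Finally, $\eta\mapsto[f_\eta]$ has a deterministic Lipschitz bound on the sphere. A net with $O(a^{-p})$ points shows that $\{\lambda<a/2\}$ is negligible. ∎

## B THEORY AND PROOFS

We first construct the local representation. We then derive exact recovery, analyze the estimators, and prove optimality.

### B.1 Local Representation

**Proof of Proposition 4.2.** Multiply the spatial parts of the $V_i^\epsilon$ by a smooth compactly supported function equal to 1 on $\{|z|\le R\}$. Call the resulting diffusion $Y^{\epsilon,R}$. In this proof $R=2$ and $Y=Y^{\epsilon,2}$, and $G^\epsilon,\mathcal L^\epsilon$ refer to the cut-off system. Let $J$ be its Jacobian and put $Z_\theta=J_\theta^{-1}G^\epsilon(\theta,Y_\theta)$. All estimates are uniform for $\epsilon$ in a small interval $[0,\epsilon_0]$.

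*Step 1: a localized Gramian.* Take $A_\theta$ from (M4). By (M1), its integrand is bounded in $\mathbb D^{1,q}$, so $\|A_\theta\|_{1,q}\le C\theta^2$. The process $A$ is adapted, continuous and nondecreasing.

Choose a smooth $\psi\ge0$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Set

$$\sigma=1\wedge\inf\{\theta:A_\theta\ge1\},\qquad \Gamma_\theta=\int_0^\theta\psi(A_a)Z_aZ_a^\top da.$$

Up to time $\sigma$ we have $|Y|\le1$ and $Y=\overline Y^\epsilon$.

Apply Lemma A.2 with

$$U=(\theta,Y,J^{-1}),\qquad f_\eta=Z^\top\eta,\qquad \rho=1\wedge\inf\{\theta:A_\theta\ge\tfrac12\}.$$

Condition 1 follows from joint smoothness, and condition 3 from the moment bound on $A$. For a spatial field $B$, the $i$th field of $U$ sends $\eta^\top J^{-1}B$ to $\eta^\top J^{-1}[V_i^\epsilon,B]$. Thus (H) for the nilpotent model gives condition 2 at $\epsilon=0$. Compactness of the sphere and continuity give it for small $\epsilon$. It follows that $\Gamma_1^{-1}$ is bounded in every $L^q$, and hence in every $\mathbb D^{1,q}$.

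*Step 2: a stopped weight.* Define $S=S^\epsilon\in\mathbb R^n$ by

$$\eta\cdot S=\mathsf D^*k^\eta,\qquad k^\eta_\theta=\psi(A_\theta)Z_\theta^\top\Gamma_1^{-1}\eta.$$

By (M2), $S$ is centered and bounded in every $L^q$. By (M1) and dominated convergence, $A_\theta$ and $\Gamma_1$ are continuous in $\epsilon$ in every $\mathbb D^{1,q}$. The uniform inverse bounds give the same for $\Gamma_1^{-1}$ and $k^\eta$. Therefore

$$S^\epsilon\to S^0\quad\text{in }L^2. \tag{9}$$

The weight $S$ is $\mathcal F_\sigma$-measurable. To see this, use (M2) to write

$$S_j=\sum_i(\Gamma_1^{-1})_{ij}\int_0^\sigma\psi(A_\theta)Z_\theta^\top e_i\cdot dW_\theta-\sum_i\int_0^\sigma\mathsf D_\theta(\Gamma_1^{-1})_{ij}\cdot\psi(A_\theta)Z_\theta^\top e_i\,d\theta.$$

Both $\Gamma_1$ and $\mathsf D_\theta\Gamma_1$ are time integrals of adapted processes, each term of which contains $\psi(A_a)$ or $\psi'(A_a)$. These factors vanish for $a>\sigma$. Since $\mathsf D\Gamma_1^{-1}=-\Gamma_1^{-1}(\mathsf D\Gamma_1)\Gamma_1^{-1}$, the claim follows.

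Martingale representation now gives $S=\int_0^1\kappa_\theta\,dW_\theta$, with $\kappa$ vanishing after $\sigma$. By the BDG and Doob inequalities, $\int_0^1|\kappa_\theta|^2d\theta$ has uniformly bounded moments.

*Step 3: integration by parts.* Let $g$ be smooth on $[0,1]\times\mathbb R^n$ with compact support, and put

$$\Theta=g(1,Y_1)-\int_0^1\mathcal L^\epsilon g(\theta,Y_\theta)\,d\theta.$$

If $Y$ starts at $z$, then $\mathbb E\Theta=g(0,z)$. Let $\partial_\eta$ denote differentiation in the starting point at zero. We have

$$\partial_\eta Y_\theta=J_\theta\eta,\qquad \langle\mathsf DY_\theta,k^\eta\rangle=J_\theta\Gamma_\theta\Gamma_1^{-1}\eta.$$

The two expressions agree at $\theta=1$. Thus

$$\partial_\eta\Theta-\langle\mathsf D\Theta,k^\eta\rangle=-\int_0^1\nabla\mathcal L^\epsilon g(\theta,Y_\theta)\cdot J_\theta(I-\Gamma_\theta\Gamma_1^{-1})\eta\,d\theta.$$

Define the adapted process

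$$\nu_\theta=-\mathbb E\big[(J_\theta(I-\Gamma_\theta\Gamma_1^{-1}))^\top\mid\mathcal F_\theta\big].$$

It vanishes after $\sigma$ and is bounded in every $L^q$, uniformly in $\theta$.

Itô's formula gives $\Theta=g(0)+\int_0^1(G^\epsilon)^\top\nabla g\cdot dW$. Take expectations in the identity for $\partial_\eta\Theta$, use $\mathbb E\langle\mathsf D\Theta,k^\eta\rangle=\mathbb E[\Theta\,\eta\cdot S]$, and apply the Itô isometry. We obtain

$$\nabla g(0)=\mathbb E\int_0^\sigma\big[\kappa_\theta(G^\epsilon)^\top\nabla g+\nu_\theta\nabla\mathcal L^\epsilon g\big](\theta,Y_\theta)\,d\theta. \tag{10}$$

Only derivatives on $\mathcal C$ appear. Hence (10) holds for every $g$ that is smooth on a neighborhood of $\mathcal C$ in $[0,1]\times\mathbb R^n$.

*Step 4: undoing the rescaling.* For $r=s+\tau\theta$, set

$$\mathsf K_r=\tau^{-1/2}D_\tau^{-1}\kappa_\theta,\qquad \mathsf H_r=D_\tau^{-1}\nu_\theta\,\big(\partial_z\Phi_\epsilon^{-1}(\theta,Y_\theta)\big)^\top,$$

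where $\partial_z\Phi_\epsilon^{-1}$ is the spatial Jacobian. By (8), on each path,

$$D_\tau\big[\mathsf K_rG^\top\nabla g+\mathsf H_r\nabla\mathcal Lg\big]\,dr=\big[\kappa_\theta(G^\epsilon)^\top\nabla g^\epsilon+\nu_\theta\nabla\mathcal L^\epsilon g^\epsilon\big]\,d\theta. \tag{11}$$

Thus (10) gives (4). Moreover, $\int_s^t|D_\tau\mathsf K|^2dr=\int_0^1|\kappa|^2d\theta$. The support statement follows from the bound on $\Phi_\epsilon^{-1}(\mathcal C)$. ∎

### B.2 Exact Recovery

**Proof of Theorem 4.1.** Take $\tau$ so small that the ball of radius $C\sqrt\tau$ lies in the interior of $O$. Choose a jointly Borel version of

$$K_\tau(r,y)=\mathbb E[\mathsf K_r\mid X_r=y]$$

that vanishes outside this ball. Since $\mathcal Lh=0$, equation (4) gives

$$\nabla h(o)=\mathbb E\int_s^t(K_\tau G^\top\nabla h)(r,X_r)\,dr.$$

The gradient of a nonnegative function vanishes at its interior zeros. Hence $G^\top\nabla h=hv^\star$ throughout the ball. Changing measure at each time $r$ proves (2), and the integral converges absolutely.

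For (3), we use the duality proof of Stein's inequality. Let $\mathcal G_r=\sigma(X_a:a\ge r)$. By the Markov property, $K_\tau(r,X_r)=\mathbb E[\mathsf K_r\mid\mathcal G_r]$. For $\Xi\ge0$, conditional Jensen gives

$$\mathbb E\Big[\Xi\int_s^t|D_\tau K_\tau(r,X_r)|^2dr\Big]\le\mathbb E\Big[\operatorname*{ess\,sup}_r\mathbb E[\Xi\mid\mathcal G_r]\int_s^t|D_\tau\mathsf K_r|^2dr\Big].$$

Apply Hölder's inequality, Doob's inequality for reverse martingales, and Proposition 4.2. By duality, all $\mathbb P$-moments of $\int|D_\tau K_\tau|^2dr$ are bounded.

Finally, the left side of (3) equals

$$q!\int_{s<r_1<\dots<r_q<t}\mathbb E\Big[h(r_q,X_{r_q})\prod_{i=1}^q|D_\tau K_\tau(r_i,X_{r_i})|^2\Big]dr_1\cdots dr_q.$$

The product vanishes unless $X_{r_q}\in O$. This proves (3). ∎

**Proof of Corollary 4.3.** A Lie algebra of vector fields has a local integral manifold through a point if it is analytic (Nagano, 1966) or has locally constant rank (Frobenius). We therefore have a manifold through $o$, tangent to every $V_i$, whose tangent space at $o$ is $E_\infty\oplus\mathbb RV_0(o)$.

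Since $V_0r=1$, time can be taken as one coordinate on this manifold. Restrict the fields to such a chart and cut off their spatial parts away from $o$. The resulting system has the same spaces $E_\ell$ and satisfies (H) in dimension $\dim E_\infty$. By local uniqueness, its solution agrees with $X$ until it leaves a neighborhood of $o$.

Apply Proposition 4.2 to this system and to the restriction of $h$. For small $\tau$, its kernels vanish after that exit. Since $|D_\tau^{-1}\xi|\le C\tau^{-\ell/2}|\xi|$ for $\xi\in E_\ell$, the process $\mathsf K^\top\xi$ has the required energy. Condition on $X_r$ and change measure as above. ∎

### B.3 Trajectory-Level Estimates

**Proof of Theorem 4.4.** The controls are uniformly bounded before $\zeta$. Hence $\sup_r\mathcal E_r$ and $\sup_r\mathcal E_r^{-1}$ have uniformly bounded $\mathbb P$-moments. By Cauchy–Schwarz, it suffices to prove (6) for all $q$ with both paths distributed according to $\mathbb P$. Put

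$$\Delta=\tau^{(d+1)/2}+\delta\tau^{1/2}.$$

*Step 1: the regression residual.* Let $\mathcal E^\star$ be the exponential built from $v^\star$. Itô's formula gives $\mathcal E_r^\star=h(r,X_r)$ for $r\le\zeta$. By BDG, the supremum of $|\log\mathcal E-\log\mathcal E^\star|$ is $O(\delta\sqrt\tau)$ in every $L^q$. Using $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})$, we obtain

$$\big\|\sup_r|\mathcal E_r-\mathcal E_r^\star|\big\|_q\le C\delta\sqrt\tau. \tag{12}$$

Let $g_0$ be the Taylor polynomial of $h$ at $o$ of degree $d$. Since $\sup_{r\le\zeta}|X_r-x|$ is $O(\sqrt\tau)$ in every $L^q$,

$$\big\|\sup_{r\le\zeta}|\mathcal E_r-g_0(r,X_r)|\big\|_q\le C\Delta. \tag{13}$$

*Step 2: the design matrix.* If $g$ has degree at most $d$, then $g^\epsilon$ has degree at most some $d'$ independent of $\epsilon$. Apply Lemma A.2 to $U=(\theta,\overline Y^\epsilon)$ and to all polynomials of degree at most $d'$, indexed by their coefficient vectors. Let $\rho$ be the minimum of 1 and the exit time of $\overline Y^\epsilon$ from the unit ball. Then $s+\tau\rho\le\zeta$ for small $\tau$.

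Conditions 1 and 3 hold uniformly. For condition 2, note that the Lie algebra of the nilpotent model spans $\mathbb R^{1+n}$ at zero. Choose elements $\widehat B_j$ equal to the coordinate vectors there. If the multi-index $\alpha$ gives a monomial of least total degree in a nonzero polynomial $f$, then $\widehat B^\alpha f(0)\ne0$. Expanding the brackets gives a product of the $V_i^0$, of bounded length, that does not annihilate $f$ at zero. Compactness and continuity give condition 2 for small $\epsilon$.

Let $\lambda$ be the resulting least eigenvalue. It is almost surely positive, so $\widehat g$ is unique. Let $c$ be the coefficient vector of $(\widehat g-g_0)^\epsilon$. Least squares is an orthogonal projection that fixes $g_0$, so

$$\lambda|c|^2\le\frac1\tau\int_s^\zeta|(\widehat g-g_0)(r,X_r)|^2dr\le\frac1\tau\int_s^\zeta|\mathcal E_r-g_0(r,X_r)|^2dr.$$

By (13) and the inverse moments of $\lambda$, we have $\|c\|_q\le C\Delta$.

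The function $(h-g_0)^\epsilon(\theta,z)$ is jointly smooth and vanishes to order $d+1$ at $\epsilon=0$. Its $C^3(\mathcal C)$ norm is therefore $O(\epsilon^{d+1})$. With $e=h-\widehat g$, this gives

$$\big\|\,\|e^\epsilon\|_{C^3(\mathcal C)}\big\|_q\le C\Delta. \tag{14}$$

Since $D_\tau(\widehat u_1-u^\star(o))=-\nabla e^\epsilon(0)$, we have proved (6) for $i=1$.

*Step 3: the second rollout.* Before $\zeta$ we have $G^\top\nabla h=\mathcal E^\star v^\star$ and $\mathcal Lh=0$. Rearranging (5) gives

$$\begin{aligned}\widehat u_2-u^\star(o)={}&-\nabla e(o)+\int_s^\zeta\mathcal E_r^{-1}\big[\mathsf K_rG^\top\nabla e+\mathsf H_r\nabla\mathcal Le\big](r,X_r)\,dr\\&+\int_s^\zeta\mathsf K_r\big(v_r-\mathcal E_r^{-1}\mathcal E_r^\star v^\star(r,X_r)\big)\,dr.\end{aligned}$$

Multiply by $D_\tau$. The first two terms are $O(\Delta)$ in every $L^q$, by (11), (14) and Hölder's inequality. By (12), the supremum of the last parenthesis is $O(\delta)$ in every $L^q$. Also,

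$$\int_s^t|D_\tau\mathsf K_r|\,dr\le\sqrt\tau\,\Big(\int_s^t|D_\tau\mathsf K_r|^2dr\Big)^{1/2}.$$

The last term is therefore $O(\delta\sqrt\tau)$. This proves (6) for $i=2$.

Finally, condition on the first rollout. The factor $\mathcal E_r^{-1}$ converts a $\mathbb Q^v$-expectation at time $r$ into a $\mathbb P$-expectation. By (4), the braces in (5) have conditional mean zero. If $v=v^\star$, the remaining term has mean $\nabla h(o)=u^\star(o)$, again by (4). ∎

### B.4 Minimum Energy

**Proof of Theorem 5.1.** For $f\in C_c^\infty$, Itô's formula gives

$$f(X_t)=P_{s,t}f(x)+\int_s^t(G^\top\nabla P_{r,t}f)(r,X_r)\cdot dW_r. \tag{15}$$

Take $F=1+cf$ with $c$ small, change measure, and use the Itô isometry. Exactness of $k$ is then equivalent to

$$\xi\cdot\nabla P_{s,t}f(x)=\mathbb E\Big[f(X_t)\int_s^tk_r\cdot dW_r\Big]\qquad\text{for all }f\in C_c^\infty.$$

By Cauchy–Schwarz, this forces $\mathcal I_\tau(\xi)<\infty$. Since $C_c^\infty$ is dense in $L^2$ of the law of $X_t$, it is then equivalent to (7).

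Conversely, suppose that $\mathcal I_\tau(\xi)<\infty$, and let $k^\star$ be the Itô integrand of $\varrho_\xi(X_t)$. It satisfies (7) and has energy $\mathcal I_\tau(\xi)$. For any exact $k$, equation (7) makes $\int(k-k^\star)\cdot dW$ orthogonal to $\varrho_\xi(X_t)$. Hence

$$\mathbb E\int_s^t|k|^2dr=\mathcal I_\tau(\xi)+\mathbb E\int_s^t|k-k^\star|^2dr.$$

This proves minimality and uniqueness. Approximate $\varrho_\xi$ in $L^2$ by functions in $C_c^\infty$. By (15), $k^\star$ is an $L^2(dr\otimes\mathbb P)$ limit of functions of $(r,X_r)$, and so is itself such a function. ∎

### B.5 Short-Window Information

**Proof of Theorem 5.2, part 1.** Add the spatial coordinate fields to the family, each with weight $\ell$. The spaces below $E_\ell$ do not change, and the enlarged family spans $\mathbb R^n$ at weight $\ell$. Since $\xi\notin E_{\ell-1}$, Lemma A.1 gives a coordinate of order at least $\ell$ with nonzero derivative along $\xi$. Cut it off away from $o$ to obtain $f\in C_c^\infty(\mathbb R^{1+n})$.

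Any compactly supported smooth $g$ of order at least $w$ satisfies

$$\sup_{s\le r\le t}\|g(r,X_r)\|_2\le C\tau^{w/2}.$$

This is clear for $w\le0$. For $w\ge1$ it follows by induction from Itô's formula, because $g(o)=0$, the functions $V_ig$ with $i\ge1$ have order at least $w-1$, and $\mathcal Lg$ has order at least $w-2$.

Thus $\operatorname{Var}f(t,X_t)\le C\tau^\ell$. On the other hand,

$$\xi\cdot\nabla P_{s,t}[f(t,\cdot)](x)=\mathbb E\big[\nabla f(t,X_t)\cdot\partial_\xi X_t\big]\longrightarrow\xi\cdot\nabla f(o)\ne0.$$

The definition of $\mathcal I_\tau$ gives the lower bound.

**Part 2.** The kernel $\mathsf K^\top D_\tau\eta$ is exact for $D_\tau\eta$, and its stochastic integral is $\eta\cdot S^\epsilon$. The variables $X_t$ and $\overline Y_1^\epsilon$ generate the same $\sigma$-field. By (7),

$$\mathcal I_\tau(D_\tau\eta)=\big\|\mathbb E[\eta\cdot S^\epsilon\mid\overline Y_1^\epsilon]\big\|_2^2. \tag{16}$$

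At $\epsilon=0$ the right side equals $\widehat{\mathcal I}(\eta)$. Indeed, the polynomial flow of the model gives smooth backward solutions for terminal data in $C_c^\infty$, so (10) and (15) apply to it. In particular, $\widehat{\mathcal I}$ is a finite quadratic form.

Conditional expectations are contractions in $L^2$. By (9), convergence of (16) will follow once we show that

$$\big\|\mathbb E[\Xi\mid\overline Y_1^\epsilon]\big\|_2\longrightarrow\big\|\mathbb E[\Xi\mid\overline Y_1^0]\big\|_2 \tag{17}$$

for a dense set of $\Xi\in L^2$. We take $\Xi$ to be a bounded smooth cylindrical functional with bounded derivatives. Put $\mu_\Xi^\epsilon=\mathbb E[\Xi;\overline Y_1^\epsilon\in\cdot\,]$. We claim that $\mu_\Xi^\epsilon\to\mu_\Xi^0$ in total variation.

First replace $\overline Y^\epsilon$ by $Y^{\epsilon,R}$, with $R\ge2$ fixed. Its Malliavin matrix dominates $J_1\Gamma_1J_1^\top$, where $J$ is now the Jacobian of $Y^{\epsilon,R}$. The matrix $\Gamma_1$ does not depend on $R$, because it uses the path only up to $\sigma$. The inverse Malliavin matrices therefore have moments bounded uniformly in $\epsilon$.

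By (M3), the corresponding measures have densities bounded in $C^1$. They are supported in a fixed compact set and converge weakly. By Arzelà–Ascoli, they converge in total variation.

To remove the cutoff, use the convergence of $Y^{\epsilon,R}$ to $Y^{0,R}$, uniformly in time and in probability. It gives

$$\limsup_{\epsilon\to0}\mathbb P(\overline Y^\epsilon\ne Y^{\epsilon,R})\le\mathbb P\Big(\sup_{\theta\le1}|\overline Y_\theta^0|\ge R\Big).$$

The same bound holds for $\mathbb P(\overline Y^0\ne Y^{0,R})$, and it tends to zero as $R\to\infty$. This proves the claim, including the case $\Xi=1$.

Now

$$\big\|\mathbb E[\Xi\mid\overline Y_1^\epsilon]\big\|_2^2=\sup_{|f|\le\|\Xi\|_\infty}\Big(2\int f\,d\mu_\Xi^\epsilon-\int f^2d\mu_1^\epsilon\Big),$$

where the supremum is over Borel functions. The right side is continuous in total variation. This proves (17).

For positive definiteness, let $\eta\ne0$ and choose an index $j$ of least weight with $\eta_j\ne0$. The model is triangular, so moving its starting point by $c\eta$ moves its $j$th terminal coordinate by exactly $c\eta_j$. If $\widehat{\mathcal I}(\eta)=0$, then $\partial_\eta\mathbb Ef(\overline Y_1^0)=0$ for all $f\in C_c^\infty$. Truncation extends this to $f(z)=z_j$, which is a contradiction.

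Finally, $\tau^{\ell/2}D_\tau^{-1}\xi\to\Pi_\ell\xi$ for $\xi\in E_\ell$. Convergence of the quadratic forms gives the directional limit.

**Part 3.** Under (H), Theorem 4.1 supplies kernels of polynomial energy. If (H) fails, choose $\xi\notin E_\infty$. Part 1 then applies for every $\ell$, so $\tau^N\mathcal I_\tau(\xi)\to\infty$ for every $N$. By Theorem 5.1, no exact kernels for $\xi$ have polynomially bounded energy. ∎
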